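\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclarePairedDelimiter{\ket}{\lvert}{\rangle}
\DeclarePairedDelimiter{\bra}{\langle}{\rvert}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\Co}{\mathbb C}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trB}{\operatorname{tr}_{\mathrm B}}
\newcommand{\ran}{\operatorname{ran}}
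\newcommand{\id}{\operatorname{id}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\QC}{\mathsf{QChan}_{d_1,d_2}^{r}}
\newcommand{\sS}{\mathsf S}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\dnorm}[1]{\|#1\|_\diamond}
\newcommand{\opnorm}[1]{\|#1\|_\infty}
\newcommand{\hsnorm}[1]{\|#1\|_2}
\newcommand{\trnorm}[1]{\|#1\|_1}
\newcommand{\Fit}{\textnormal{\textsc{Fit}}}
\allowdisplaybreaks

\title{A short proof of the near-optimal bounds for\\
incoherent tomography of low-rank quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Oufkir determined, up to one logarithm, how many queries a learner
without quantum memory needs to estimate a channel of input dimension $d_1$,
output dimension $d_2$ and Kraus rank at most $r$ to diamond-norm error
$\epsilon$. We give a short, self-contained proof of their bounds over the whole
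parameter range.
\begin{itemize}
\item The upper bounds are $O(d_1d_2r^2/\epsilon^2)$ nonadaptive queries for
channels with gapped Choi spectrum, and $O(d_1d_2r^2\log(2d_1)/\epsilon^2)$
adaptive queries in general. Our estimator returns any channel that fits the data
in two norms. One operator inequality both bounds its error and supplies the
information needed to choose the next input.
\item The lower bound is $\Omega(d_1d_2r^2/\epsilon^2)$, for adaptive protocols
and gapped channels. We rotate a fixed Stinespring isometry by a Gaussian
Hamiltonian and integrate by parts once. No entropy or mutual information is
used.
\end{itemize}
\end{abstract}

\section{Introduction}

In quantum channel tomography one experiments on a device that implements an
unknown channel $\calE$, and then writes down an approximation of $\calE$
\cite{CN97,PCZ97}. The cost is the number of uses of the device, called queries.
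The error is measured in diamond norm, so the approximation must be good on every
input, including inputs entangled with a reference. A protocol is
\emph{incoherent} if only classical information passes from one query to the
next.

Chen and Oufkir \cite{CO26a} proved that incoherent tomography of a channel from
$\Co^{d_1}$ to $\Co^{d_2}$ with Kraus rank at most $r$ costs
$d_1d_2r^2/\epsilon^2$ queries, up to a factor $O(\log(2d_1))$. Their proof has
three largely separate parts. Channels with gapped Choi spectrum are treated by a
random-matrix analysis of projected least squares. General channels are treated
by a perturbation analysis of a Nystr\"om estimator. The lower bound combines a
constrained parametrization of channels with a log-Sobolev inequality on a convex
body, a small-ball estimate and Fano's inequality.

\begin{question}
Do these query bounds have a short and direct proof?
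\end{question}

We give such a proof. Beyond basic linear algebra and probability, it uses four
textbook facts: the Choi formula for the diamond norm, the size of a net of the
sphere, the Golden--Thompson inequality, and Gaussian concentration. No result of
\cite{CO26a} is assumed.

\subsection{Main results}

Let $\QC$ be the set of channels with input dimension $d_1$, output dimension
$d_2$ and Kraus rank at most $r$. Throughout, $0<\epsilon\le2$, $0<\delta<1$, and
\begin{equation}\label{eq:feasible}
 D:=d_1d_2,\qquad d_2\ge2,\qquad 1\le r\le D,\qquad d_1\le rd_2 .
\end{equation}
These conditions lose nothing: there is only one channel when $d_2=1$, and every
Kraus rank lies between $d_1/d_2$ and $D$. The following three bounds are those
of \cite[Theorems 1.1--1.3]{CO26a}. To \emph{learn} a channel means to estimate
it to diamond-norm error $\epsilon$ with probability at least $2/3$.

\begin{theorem}[Gapped upper bound; see Theorem~\ref{thm:fixed}]
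A nonadaptive incoherent protocol learns every channel in $\QC$ whose non-zero
Choi eigenvalues are $\Omega(d_1/r)$ with $O(d_1d_2r^2/\epsilon^2)$ queries.
\end{theorem}

\begin{theorem}[General upper bound; see Theorem~\ref{thm:adaptive}]
An adaptive incoherent protocol learns every channel in $\QC$ with
$O(d_1d_2r^2\log(2d_1)/\epsilon^2)$ queries. It changes its input state
$O(\log(2d_1))$ times.
\end{theorem}

\begin{theorem}[Lower bound; see Theorem~\ref{thm:lower}]
For $\epsilon$ below an absolute constant, every adaptive incoherent protocol
that learns all channels in $\QC$ makes $\Omega(d_1d_2r^2/\epsilon^2)$ queries.
This remains true under the promise that the non-zero Choi eigenvalues lie in
$[d_1/(4r),4d_1/r]$.
\end{theorem}

Our protocols run the same kind of experiment as those of \cite{CO26a}: a pure
bipartite input, followed by a measurement in a Haar-random basis. The classical
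processing is different, and we make no claim about the particular estimators
analyzed there. The dependence on the failure probability matches that of
\cite{CO26a} in the general case and is better in the gapped case. The lower
bound does not need their side condition $Dr\ge12$. Table~\ref{tab:compare}
compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{What replaces each part of the earlier proof.}
\label{tab:compare}
\vspace{2mm}
\begin{tabular}{lll}
\toprule
Step & In \cite{CO26a} & Here\\
\midrule
Concentration & Haar moments, Bernstein's inequality & one Gaussian integral\\
Error at a given input & Nystr\"om estimator, resolvent expansion
 & Lemma~\ref{lem:compare}\\
Gapped case & separate random-subspace analysis & special case of the above\\
Input selection & operator convexity of a matrix logarithm
 & bounded losses, concavity\\
Hard family & constrained chart, conditioned prior
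 & $e^{i\tau G}V_0$ with $G$ Gaussian\\
Information bound & log-Sobolev, small balls, Fano & integration by parts\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of techniques}

\textbf{Upper bound, fixed input.}
Let $X$ be the joint output state when the reference system has marginal
$\sigma$. A first batch of measurements estimates $X$ to operator-norm error
$s\asymp\epsilon/r$, and yields a rank-$r$ projector $\Pi$ outside which $X$ is
at most $s$. A second batch estimates $X\Pi$ in a norm that controls partial
traces. We return any channel whose output state $Y$ agrees with both estimates.
With $\Delta=X-Y$ and $f_s(x)=x/(x+s)$, the analysis rests on the inequality
\begin{equation}\label{eq:intro}
 \Delta+sf_s(Y)\ \preceq\ 3sf_s(X)+s^{-1}\Delta\Pi\Delta ,
\end{equation}
which is proved by completing a square. Since both channels preserve the trace,
an upper bound on $\Delta$ is enough to bound their diamond distance. The result
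is an error $O(rs\opnorm{M_\calE(\sigma)})$, where $M_\calE(\sigma)$ is the
identity plus a rescaled partial trace of $f_s(X)$. For a gapped channel
$\opnorm{M_\calE(I/d_1)}=O(1)$, which settles that case.

\medskip\noindent\textbf{Upper bound, general case.}
In general we must search for $\sigma$ with $\opnorm{M_\calE(\sigma)}=O(1)$.
Taking the partial trace of \eqref{eq:intro} removes the term $\Delta$, and shows
that the fitted channel has the same operator $M$ as the true one, up to a factor
$3$. So $M_\calE(\sigma)$ needs no estimator of its own. Its inverse lies between
$0$ and $I$, is concave in $\sigma$, and has expectation at least $1/2$ in the
state $\sigma$. Matrix multiplicative weights, with these inverses as losses,
therefore finds a good input in $O(\log(2d_1))$ rounds.

\medskip\noindent\textbf{Lower bound.}
Take a Stinespring isometry $V_0$ with a nearly flat Choi spectrum and replace it
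by $e^{i\tau G}V_0$, where $G$ is a Gaussian Hermitian matrix and
$\tau\asymp\epsilon/\sqrt{rd_2}$. Every $G$ gives a channel, so the prior needs no
truncation. We also do not need to recover $G$, so there is no gauge to fix. It is
enough that a successful learner can compute a unit vector whose expected inner
product with $G$ is $\Omega(\sqrt{Dr})$. Integration by parts bounds every such
correlation by $2\tau\sqrt{nd_2}$ after $n$ queries. Hence
$n=\Omega(Dr^2/\epsilon^2)$.

\subsection{Related work}

\textbf{Incoherent channel tomography.}
Projected least squares was analyzed for channels in \cite{SKKG22}, and the
full-rank query complexity was found in \cite{Ouf23,BGM26}. The closest work is
\cite{CO26a}, and we keep several of its ideas. For the upper bound these are the
filter $f_s$ and its rescaled partial trace, the two independent batches, the
stacked norm used on the second batch, and the choice of the input by
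multiplicative weights and averaging. Our proof of concavity is the first half of
their proof of log-convexity. For the lower bound we keep their reference Kraus
operators, their one-query Fisher-information estimate, and the passage from
trace norm to Hilbert--Schmidt norm on a local family. All of these are proved
below. The new ingredients are the fitted estimator, inequality \eqref{eq:intro},
and the correlation argument for the rotated family.

\medskip\noindent\textbf{Coherent channel tomography.}
With quantum memory the complexity is $\Theta(Dr/\epsilon)$ if $d_1=rd_2$ and
$\Theta(Dr/\epsilon^2)$ otherwise \cite{MB25,CGOYZ26,HLY26,CO26b}.

\medskip\noindent\textbf{State and unitary tomography.}
The net argument for Haar-random measurements follows \cite{GKKT20}. Truncated
Gaussian priors give adaptive lower bounds for states in
\cite{CHLLS23,KLMR26,NZ26}, and exponentials of Gaussian Hamiltonians serve as a
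prior for unitaries in \cite{Uni26}. Among the state bounds, ours is nearest to
that of Nayak and Zhou \cite{NZ26}, who apply the van Trees inequality to
rotations of the support. They also use a measurement with Gaussian outcomes in
their upper bound.

\medskip\noindent\textbf{Classical tools.}
The variational formula for $sf_s(X)$ is that of the parallel sum \cite{AD69},
and concavity statements such as Lemma~\ref{lem:design} go back to Ando
\cite{And79}. The multiplicative-weights analysis is the standard one
\cite{TRW05,AK16}. Integrating an estimator by parts against the prior is the
step behind the van Trees inequality \cite{GL95} and the score attack
\cite{CWZ23}. Summing Fisher information over adaptive rounds is also standard;
see \cite{BHO20}.

\subsection{Discussion}

The upper bound is short because the estimate is required to be a channel from
the start. Positivity and trace preservation then replace the perturbation
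theory. Finding the estimate is a semidefinite feasibility problem. Every
feasible point works, so at the price of convexity one may also insist on an
output of Kraus rank at most $r$. The lower bound holds with the same proof for
the smaller error $d_1^{-1}\trnorm{C_\calE-C_{\widehat\calE}}$ between Choi
operators. We have not optimized constants, and we do not settle whether the
factor $\log(2d_1)$ is necessary.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and proves the concentration bound for
our measurements. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper
and lower bounds. Each gives the main argument first and ends with its technical
lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels and Choi operators}

We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the Euclidean norm of a
vector, $\langle P,Q\rangle=\tr(P^\dagger Q)$, and $\preceq$ for the L\"owner
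order. Logarithms are natural. The input system $\mathrm A$ has dimension $d_1$
and the output system $\mathrm B$ has dimension $d_2$. When an operator $\sigma$
on $\mathrm A$ multiplies an operator on $\mathrm{BA}$, it stands for
$I_{\mathrm B}\otimes\sigma$.

Put $\kett K=\sum_aK\ket a\otimes\ket a$. The Choi operator of a channel is
$C_\calE=(\calE\otimes\id)(\kett I\bbra I)$. The Choi operators of channels are
exactly the $C\succeq0$ on $\mathrm{BA}$ with $\trB C=I$, and the Kraus rank is
the rank of $C$. For two channels \cite[Section 3.3]{Wat18},
\begin{equation}\label{eq:diamond}
 \dnorm{\calE-\calF}
 =\max_{\rho}\trnorm{\rho^{1/2}(C_\calE-C_\calF)\rho^{1/2}}
 \ \ge\ \frac1{d_1}\trnorm{C_\calE-C_\calF},
\end{equation}
where $\rho$ ranges over states on $\mathrm A$.

For $U\in\Co^{D\times r}$ with columns $\kett{K_1},\dots,\kett{K_r}$, define the
\emph{stack} $\sS(U)=\sum_j\ket j\otimes K_j\in\Co^{rd_2\times d_1}$. The map
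$\sS$ only rearranges entries, so it preserves inner products. Moreover
\begin{equation}\label{eq:stack}
 \sS(U)^\dagger\sS(U)=\sum_jK_j^\dagger K_j=(\trB UU^\dagger)^{\mathrm T}.
\end{equation}
In particular, $UU^\dagger$ is the Choi operator of a channel exactly when
$\sS(U)$ is an isometry.

\subsection{Single-query testers}

In each round, an incoherent protocol prepares a state of $\mathrm A$ and a
reference, applies the channel once, and measures everything. Outcome spaces are
standard Borel. The state and the measurement may depend measurably on a random
seed and on earlier outcomes. The seed and the outcomes form the
\emph{transcript}.

After purification, the input of a round is $(I\otimes R)\kett I$ for some
operator $R$. If the POVM is $\mathsf M$, the outcome law is
$\tr(\mathsf T(\cdot)C_\calE)$, where
$\mathsf T=(I\otimes R)^\dagger\mathsf M(I\otimes R)$ is the \emph{tester}. For
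the completely depolarizing channel, whose Choi operator is $I/d_2$, this law is
$\tr\mathsf T(\cdot)/d_2$. By the Radon--Nikodym theorem, $\mathsf T$ has a
positive semidefinite density of trace $d_2$ with respect to it.

Now let $\mu$ be the law of the transcript of an $n$-query protocol run on the
completely depolarizing channel. Applying the above in every round, the
transcript under $\calE$ has $\mu$-density
\begin{equation}\label{eq:likelihood}
 \prod_{j=1}^n\tr(T_jC_\calE),\qquad T_j\succeq0,\quad\tr T_j=d_2 .
\end{equation}
Here $T_j$ depends on the transcript up to round $j$ but not on $\calE$, and the
$j$th factor is the conditional density of the $j$th outcome.

\subsection{Covering nets}

\begin{lemma}\label{lem:net}
For a random matrix $N\in\Co^{p\times q}$ and $u>0$,
\[
 \Pr\{\opnorm N>2u\}\le e^{5(p+q)}
 \sup_{\|x\|=\|y\|=1}\Pr\{\Re x^\dagger Ny>u\}.
\]
\end{lemma}
\begin{proof}
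The unit sphere of $\Co^p$ has a $\frac14$-net with at most $9^{2p}\le e^{5p}$
points \cite[Corollary 4.2.13]{Ver18}, and similarly for $\Co^q$. Moving $x$ and
$y$ to the nets changes $\Re x^\dagger Ny$ by at most $\opnorm N/2$. So the
maximum over the nets is at least $\opnorm N/2$. Take a union bound.
\end{proof}

\subsection{Haar-random basis measurement}

Measure a state $X$ on $\Co^D$ in a Haar-random orthonormal basis. Each of the
$D$ basis vectors is uniform on the sphere, so the observed vector $\psi$ has
density $D\,\psi^\dagger X\psi$ with respect to the uniform measure. Draw an
independent number $\ell>0$ with density $\ell^De^{-\ell}/D!$, and record
$g=\sqrt\ell\,\psi$.

Under the Gaussian measure $d\gamma=\pi^{-D}e^{-\|g\|^2}dg$, the direction is
uniform and the squared length is independent of it, with density
$\ell^{D-1}e^{-\ell}/(D-1)!$. Hence the recorded vector has $\gamma$-density
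$(\ell/D)\cdot D\,\psi^\dagger X\psi=g^\dagger Xg$. From $n$ independent records
we form the \emph{$n$-sample estimate}
\[
 \widehat X=\frac1n\sum_{k=1}^n(g_kg_k^\dagger-I).
\]

\begin{lemma}[Concentration]\label{lem:conc}
Let $\Psi:\Co^{D\times D}\to\Co^{p\times q}$ be a fixed linear map with
$\hsnorm{\Psi(N)}\le\hsnorm N$ for all $N$. For $0<v\le6$,
\[
 \Pr\{\opnorm{\Psi(\widehat X-X)}>v\}\le\exp\bigl(5(p+q)-nv^2/48\bigr).
\]
\end{lemma}
\begin{proof}
Let $H$ be Hermitian with $\hsnorm H\le\frac12$. Evaluating the Gaussian integral
in an eigenbasis of $H$,
\[
 \E e^{g^\dagger Hg}=\int g^\dagger Xg\;e^{g^\dagger Hg}\,d\gamma
 =\frac{\tr\bigl(X(I-H)^{-1}\bigr)}{\det(I-H)}
 \le\exp\bigl(\tr(XH)+\tr H+3\hsnorm H^2\bigr).
\]
We used $(1-x)^{-1}\le1+x+2x^2$ and $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. By
independence, $\E\exp(n\langle H,\widehat X-X\rangle)\le\exp(3n\hsnorm H^2)$.

For unit vectors $x,y$ there is a Hermitian $H_0$ with $\hsnorm{H_0}\le1$ such
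that $\Re x^\dagger\Psi(N)y=\langle H_0,N\rangle$ for all Hermitian $N$. Markov's
inequality with $H=vH_0/12$ gives
$\Pr\{\langle H_0,\widehat X-X\rangle>v/2\}\le e^{-nv^2/48}$. Apply
Lemma~\ref{lem:net}.
\end{proof}

\subsection{Weighted Choi operators and regularization}

Let $\sigma\succ0$ be a state on $\mathrm A$. Define
\[
 X_\calE(\sigma)=\sigma^{1/2}C_\calE\sigma^{1/2},\qquad
 \Gamma_\sigma(N)=\sigma^{-1/2}(\trB N)\sigma^{-1/2}.
\]
One query on the input $(I\otimes\sigma^{1/2})\kett I$ produces the state
$X_\calE(\sigma)$. The linear map $\Gamma_\sigma$ preserves the L\"owner order,
and $\Gamma_\sigma(X_\calE(\sigma))=I$ for every channel. Given $s>0$, set
\begin{equation}\label{eq:M}
 f_s(X)=X(X+sI)^{-1},\qquad
 M_\calE(\sigma)=I+\frac1r\,\Gamma_\sigma\bigl(f_s(X_\calE(\sigma))\bigr)
 \ \succeq\ I .
\end{equation}
In the notation of \cite{CO26a}, this is $I+H_s/r$ up to transposes. We use the
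same definition, with the same $r$, for channels of any Kraus rank.

\begin{lemma}[One-sided bounds suffice]\label{lem:onesided}
If $\calE,\calF$ are channels and $X_\calE(\sigma)-X_\calF(\sigma)\preceq N$ with
$N\succeq0$, then $\dnorm{\calE-\calF}\le2\opnorm{\Gamma_\sigma(N)}$.
\end{lemma}
\begin{proof}
For a state $\rho$, the operator $\rho^{1/2}(C_\calE-C_\calF)\rho^{1/2}$ is
traceless, so its trace norm is twice the trace of its positive part. It is
bounded above by $\rho^{1/2}\sigma^{-1/2}N\sigma^{-1/2}\rho^{1/2}\succeq0$, whose
trace is $\tr(\rho\,\Gamma_\sigma(N))$. Now use \eqref{eq:diamond}.
\end{proof}

\begin{lemma}[Ridge regression]\label{lem:ridge}
For a vector $x$, a matrix $L$ and a matrix $Q\succ0$ of compatible sizes,
\[
 \min_y\ \bigl(\|x-Ly\|^2+y^\dagger Qy\bigr)
 =x^\dagger(I+LQ^{-1}L^\dagger)^{-1}x .
\]
\end{lemma}
\begin{proof}
Put $z=(I+LQ^{-1}L^\dagger)^{-1}x$. At $y=Q^{-1}L^\dagger z+h$ we have
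$x-Ly=z-Lh$, and the objective equals $x^\dagger z+\|Lh\|^2+h^\dagger Qh$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Both protocols are built from one subroutine. We state its guarantee here, deduce
the two upper bounds in Sections~\ref{sec:fixed} and~\ref{sec:adaptive}, and
prove the guarantee in Section~\ref{sec:ub-tech}.

\begin{definition}[Fitted channel]\label{def:fit}
For a state $\sigma\succeq I/(2d_1)$ and $0<s\le1/r$, the procedure
$\Fit(\sigma,s,\delta)$ makes $2n$ queries, where
\begin{equation}\label{eq:n}
 n=\left\lceil\frac{192}{s^2}
 \left(10D+\Bigl(1+\frac{d_1}r\Bigr)\log\frac2\delta\right)\right\rceil .
\end{equation}
It forms independent $n$-sample estimates $\widehat X_0,\widehat X_1$ of
$X_\calE(\sigma)$. Let the columns of $W\in\Co^{D\times r}$ be orthonormal
eigenvectors of $\widehat X_0$ for its $r$ largest eigenvalues. The procedure
returns any channel $\calF$ with
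\begin{equation}\label{eq:fit}
 \opnorm{X_\calF(\sigma)-\widehat X_0}\le\frac s2,\qquad
 \bigl\|\sS\bigl((X_\calF(\sigma)-\widehat X_1)W\bigr)\bigr\|_\infty
 \le\frac s2\sqrt{\frac r{d_1}},
\end{equation}
or an arbitrary channel if there is none. The matrix $W$ enters only the
classical processing, so the queries are nonadaptive.
\end{definition}

\begin{proposition}\label{prop:fit}
Let $\calE\in\QC$. With probability at least $1-\delta$, the output $\calF$ of
$\Fit(\sigma,s,\delta)$ satisfies
\[
 \dnorm{\calE-\calF}\le6rs\opnorm{M_\calE(\sigma)}
 \qquad\text{and}\qquad
 \tfrac13M_\calE(\sigma)\preceq M_\calF(\sigma)\preceq3M_\calE(\sigma).
\]
\end{proposition}

\subsection{A fixed maximally entangled input}\label{sec:fixed}

Let $P_\calE$ be the projector onto the support of $C_\calE$. Following
\cite{CO26a}, put $\kappa(\calE)=d_1\opnorm{\trB P_\calE}$.

\begin{theorem}\label{thm:fixed}
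Given $\kappa$, a nonadaptive incoherent protocol with a maximally entangled
input estimates every $\calE\in\QC$ with $\kappa(\calE)\le\kappa$ to diamond-norm
error $\epsilon$, with probability at least $1-\delta$, using
\[
 O\!\left(\frac{\kappa^2}{\epsilon^2}\Bigl(D+d_1\log\frac2\delta\Bigr)\right)
\]
queries. If the non-zero Choi eigenvalues are at least $cd_1/r$, one may take
$\kappa=r/c$.
\end{theorem}
\begin{proof}
The Kraus rank is $\tr P_\calE\le\kappa$, so after lowering $r$ we may assume
$r\le\kappa$. Run $\Fit(I/d_1,s,\delta)$ with $s=\epsilon/(12\kappa)$. Since
$f_s(C_\calE/d_1)\preceq P_\calE$, we have
$\opnorm{M_\calE(I/d_1)}\le1+\kappa/r$. By Proposition~\ref{prop:fit} the error
is at most $6s(r+\kappa)\le\epsilon$. For the last claim, take the partial trace
of $P_\calE\preceq\frac r{cd_1}C_\calE$.
\end{proof}

\subsection{Adaptive upper bound}\label{sec:adaptive}

Without a gap, Algorithm~\ref{alg:adaptive} first searches for an input at which
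$M_\calE$ is bounded.

\begin{algorithm}[ht]
\caption{Tomography with an adaptively chosen input}\label{alg:adaptive}
\KwIn{$d_1,d_2,r,\epsilon,\delta$}
$s\leftarrow\epsilon/(864r)$;\quad $T\leftarrow\lceil48\log(2d_1)\rceil$;\quad
$\delta'\leftarrow\delta/(T+1)$\;
\For{$j\leftarrow1$ \KwTo $T$}{
 $\rho_j\leftarrow$ the state on $\mathrm A$ proportional to
 $\exp\bigl(-\sum_{i<j}L_i\bigr)$\;
 $\sigma_j\leftarrow\frac12\rho_j+\frac1{2d_1}I$\;
 $\calF_j\leftarrow\Fit(\sigma_j,s,\delta')$;\quad
 $L_j\leftarrow M_{\calF_j}(\sigma_j)^{-1}$\;
}
$\bar\sigma\leftarrow\frac1T\sum_{j=1}^T\sigma_j$\;
\Return{$\Fit(\bar\sigma,s,\delta')$}\;
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Algorithm~\ref{alg:adaptive} estimates every $\calE\in\QC$ to diamond-norm error
$\epsilon$, with probability at least $1-\delta$, using
\[
 O\!\left(\frac{r^2}{\epsilon^2}\log(2d_1)
 \left[D+\Bigl(1+\frac{d_1}r\Bigr)\log\frac{18\log(2d_1)}\delta\right]\right)
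\]
queries.
\end{theorem}
\begin{proof}
The query count follows from \eqref{eq:n}. Each call to $\Fit$ uses fresh queries
at an input determined by the past. So with probability at least $1-\delta$ the
conclusion of Proposition~\ref{prop:fit} holds in all $T+1$ calls. Assume this,
and write $M=M_\calE$. Lemma~\ref{lem:design} below shows that
$\tr(\sigma M(\sigma))\le2$ and that $\sigma\mapsto M(\sigma)^{-1}$ is concave.

\textbf{Input selection.} We have $0\preceq L_j\preceq I$ by \eqref{eq:M}, and
$\frac13M(\sigma_j)^{-1}\preceq L_j\preceq3M(\sigma_j)^{-1}$. Jensen's inequality
and $\rho_j\preceq2\sigma_j$ give
\[
 \tr(\rho_jL_j)\ge\frac1{3\tr(\rho_jM(\sigma_j))}
 \ge\frac1{6\tr(\sigma_jM(\sigma_j))}\ge\frac1{12}.
\]
Let $z_j=\tr\exp(-\sum_{i\le j}L_i)$, so that $z_0=d_1$. The Golden--Thompson
inequality states that $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for Hermitian $P,Q$
\cite[Section IX.3]{Bha97}. Together with $e^{-x}\le1-x/2$ on $[0,1]$, it gives
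\[
 z_j\le z_{j-1}\tr(\rho_je^{-L_j})\le z_{j-1}\bigl(1-\tfrac1{24}\bigr).
\]
Thus $z_T\le d_1e^{-T/24}\le e^{-T/48}$, so every eigenvalue of $\sum_jL_j$ is at
least $T/48$.

\textbf{Estimation error.} By concavity,
\[
 M(\bar\sigma)^{-1}\succeq\frac1T\sum_jM(\sigma_j)^{-1}
 \succeq\frac1{3T}\sum_jL_j\succeq\frac1{144}I .
\]
The last call therefore has error at most $6rs\cdot144=\epsilon$.
\end{proof}

\subsection{Technical lemmas}\label{sec:ub-tech}

\begin{lemma}[Comparison inequality]\label{lem:compare}
Let $X,Y\succeq0$ and $\Delta=X-Y$. Let $\Pi$ be an orthogonal projector and
$\Pi^\perp=I-\Pi$. If $\opnorm\Delta\le s$ and
$\Pi^\perp X\Pi^\perp\preceq sI$, then
\[
 \Delta+sf_s(Y)\ \preceq\ 3sf_s(X)+s^{-1}\Delta\Pi\Delta .
\]
\end{lemma}
\begin{proof}
Write $N[v]=v^\dagger Nv$ and fix a vector $v$. For $a>0$,
Lemma~\ref{lem:ridge} with $x=X^{1/2}v$, $L=X^{1/2}\Pi$ and $Q=aI$ gives
\begin{equation}\label{eq:parallel}
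 \min_{w\in\ran\Pi}\bigl(X[v-w]+a\|w\|^2\bigr)
 =a\,v^\dagger X^{1/2}\bigl(X^{1/2}\Pi X^{1/2}+aI\bigr)^{-1}X^{1/2}v .
\end{equation}
Since $\opnorm{X^{1/2}\Pi^\perp X^{1/2}}=\opnorm{\Pi^\perp X\Pi^\perp}\le s$, we
have $X^{1/2}\Pi X^{1/2}+3sI\succeq X+sI$. Taking $a=3s$, we obtain
$w\in\ran\Pi$ with
\[
 X[v-w]+3s\|w\|^2\le3sf_s(X)[v].
\]
Formula \eqref{eq:parallel}, with $(Y,I,s)$ in place of $(X,\Pi,a)$, shows that
this same $w$ satisfies $sf_s(Y)[v]\le Y[v-w]+s\|w\|^2$. Substituting
$Y=X-\Delta$,
\begin{align*}
 \Delta[v]+sf_s(Y)[v]
 &\le X[v-w]+s\|w\|^2+\Delta[v]-\Delta[v-w]\\
 &=X[v-w]+s\|w\|^2-\Delta[w]+2\Re w^\dagger\Pi\Delta v\\
 &\le X[v-w]+3s\|w\|^2+s^{-1}\|\Pi\Delta v\|^2\\
 &\le3sf_s(X)[v]+s^{-1}(\Delta\Pi\Delta)[v].\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
\textbf{The true channel fits.} Apply Lemma~\ref{lem:conc} to $\widehat X_0$ with
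$\Psi$ the identity. Then condition on the first batch, which fixes $W$, and
apply it to $\widehat X_1$ with $\Psi(N)=\sS(NW)$. In the second case
$p+q=rd_2+d_1\le2rd_2$. So $\calE$ violates \eqref{eq:fit} with probability at
most
\[
 \exp\Bigl(10D-\frac{ns^2}{192}\Bigr)
 +\exp\Bigl(\frac r{d_1}\Bigl(10D-\frac{ns^2}{192}\Bigr)\Bigr)\le\delta .
\]
Assume from now on that $\calE$ satisfies \eqref{eq:fit}. Then so does $\calF$.

\textbf{The two fits are close.} Put $X=X_\calE(\sigma)$, $Y=X_\calF(\sigma)$,
$\Delta=X-Y$ and $\Pi=WW^\dagger$. As $X$ has rank at most $r$, Weyl's inequality
shows that all but the $r$ largest eigenvalues of $\widehat X_0$ are at most
$s/2$. That is, $\Pi^\perp\widehat X_0\Pi^\perp\preceq\frac s2I$. The first
constraint in \eqref{eq:fit} now gives
\[
 \opnorm\Delta\le s,\qquad\Pi^\perp X\Pi^\perp\preceq sI,\qquad
 \Pi^\perp Y\Pi^\perp\preceq sI .
\]
By the second constraint and \eqref{eq:stack},
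$\opnorm{\trB(\Delta\Pi\Delta)}=\opnorm{\sS(\Delta W)}^2\le rs^2/d_1$. Since
$\sigma^{-1}\preceq2d_1I$, it follows that
$\Gamma_\sigma(\Delta\Pi\Delta)\preceq2rs^2I$.

Let $N=3sf_s(X)+s^{-1}\Delta\Pi\Delta\succeq0$. Lemma~\ref{lem:compare} and
\eqref{eq:M} give
\begin{equation}\label{eq:N}
 \Delta+sf_s(Y)\preceq N,\qquad
 \Gamma_\sigma(N)\preceq rs\bigl(3M_\calE(\sigma)-I\bigr).
\end{equation}
In particular $\Delta\preceq N$, and Lemma~\ref{lem:onesided} yields the
diamond-norm bound. Next, $\Gamma_\sigma(\Delta)=0$, so $\Gamma_\sigma$ maps
$\Delta+sf_s(Y)$ to $rs(M_\calF(\sigma)-I)$. Hence \eqref{eq:N} gives
$M_\calF(\sigma)\preceq3M_\calE(\sigma)$. The estimates of the preceding
paragraph are symmetric in $X$ and $Y$, so also
$M_\calE(\sigma)\preceq3M_\calF(\sigma)$.
\end{proof}

\begin{lemma}[Trace bound and concavity]\label{lem:design}
Let $\calE\in\QC$. On positive definite states, $\tr(\sigma M_\calE(\sigma))\le2$,
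and $\sigma\mapsto M_\calE(\sigma)^{-1}$ is concave in the L\"owner order.
\end{lemma}
\begin{proof}
The state $X=X_\calE(\sigma)$ has rank at most $r$, so
$\tr(\sigma M_\calE(\sigma))=1+\frac1r\tr f_s(X)\le2$.

Write $C_\calE=UU^\dagger$ with $U\in\Co^{D\times r}$, and let
$U^{(b)}=(\bra b\otimes I)U$ for $1\le b\le d_2$. The identity
$f_s(RR^\dagger)=R(R^\dagger R+sI)^{-1}R^\dagger$, with $R=\sigma^{1/2}U$, gives
\[
 M_\calE(\sigma)
 =I+\frac1r\sum_bU^{(b)}(U^\dagger\sigma U+sI)^{-1}U^{(b)\dagger}
 =I+LQ(\sigma)^{-1}L^\dagger ,
\]
where $L=[\,U^{(1)}\ \cdots\ U^{(d_2)}\,]$ and
$Q(\sigma)=rI_{d_2}\otimes(U^\dagger\sigma U+sI)$. By Lemma~\ref{lem:ridge},
$x^\dagger M_\calE(\sigma)^{-1}x$ is a minimum of affine functions of $\sigma$
for each $x$, and so it is concave.
\end{proof}

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Assume
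\eqref{eq:feasible} and $\epsilon\le\epsilon_0$. Suppose that an $n$-query
adaptive incoherent protocol estimates, to diamond-norm error $\epsilon$ with
probability at least $2/3$, every channel of Kraus rank $r$ whose non-zero Choi
eigenvalues lie in $[d_1/(4r),4d_1/r]$. Then $n\ge cDr^2/\epsilon^2$.
\end{theorem}

\subsection{Main proof}

\paragraph{The rotated family.}
Take $\epsilon_0=10^{-11}$ and set
\[
 \lambda=\frac{d_1}r,\qquad m=rd_2,\qquad t=10^6\epsilon\le10^{-5},\qquad
 \tau=\frac t{\sqrt m},
\]
so that $\tau\sqrt D=t\sqrt\lambda$. Lemma~\ref{lem:base} provides
$U_0\in\Co^{D\times r}$ such that
\begin{equation}\label{eq:base}
 V_0:=\sS(U_0)\text{ is an isometry},\qquad
 \tfrac\lambda2I\preceq U_0^\dagger U_0\preceq2\lambda I .
\end{equation}
For a Hermitian $m\times m$ matrix $G$, define
\[
 U_G=\sS^{-1}(e^{i\tau G}V_0),\qquad C_G=U_GU_G^\dagger .
\]
By \eqref{eq:stack}, $C_G$ is the Choi operator of a channel $\calE_G$. Duhamel's
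formula $e^{iP}-e^{iQ}=i\int_0^1e^{ixP}(P-Q)e^{i(1-x)Q}dx$ shows that
\begin{equation}\label{eq:lip}
 \hsnorm{U_G-U_{G'}}\le\tau\hsnorm{G-G'}\qquad\text{for all }G,G'.
\end{equation}
The term of first order in $C_G-C_0$ is the real-linear map
\[
 \Lambda G=i\tau\bigl(J_GU_0^\dagger-U_0J_G^\dagger\bigr),\qquad
 J_G=\sS^{-1}(GV_0).
\]
Draw $G$ from the standard Gaussian distribution on the $m^2$-dimensional
Euclidean space of Hermitian matrices, and put
$\nu=(\E\hsnorm{\Lambda G}^2)^{1/2}$. Lemma~\ref{lem:linear} shows that
\begin{equation}\label{eq:linear}
 \|\Lambda\|_{2\to2}\le2\tau\sqrt{2\lambda},\qquad
 \nu\ge t\sqrt{\lambda d_1},\qquad
 \E\hsnorm{\Lambda G}\ge\sqrt{2/\pi}\,\nu .
\end{equation}
Lemma~\ref{lem:typical} gives a set $\calG$ of probability at least $1-10^{-6}$
on which $\calE_G$ satisfies the promise of the theorem and
\begin{equation}\label{eq:typical}
 \opnorm{C_G-C_0}\le52\,t\lambda,\qquad
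 \hsnorm{C_G-C_0-\Lambda G}\le410\,t^2\sqrt{\lambda d_1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the protocol on $\calE_G$ and call its output $\widehat\calE$. Fix a dense
sequence in $\calG$. Let $\widehat G$ be its first member with
$\dnorm{\calE_{\widehat G}-\widehat\calE}\le2\epsilon$, or $0$ if there is none.
Put $u=\Lambda\widehat G/\hsnorm{\Lambda\widehat G}$, with $u=0$ if
$\Lambda\widehat G=0$. We bound $\E\langle u,\Lambda G\rangle$ from both sides.

\textbf{Correlation required for reconstruction.}
Suppose that $G\in\calG$ and the protocol succeeds. By density,
$\widehat G\in\calG$ and $\dnorm{\calE_G-\calE_{\widehat G}}\le3\epsilon$. By
\eqref{eq:diamond}, \eqref{eq:typical} and \eqref{eq:linear},
\[
 \hsnorm{C_G-C_{\widehat G}}^2
 \le\trnorm{C_G-C_{\widehat G}}\opnorm{C_G-C_{\widehat G}}
 \le3\epsilon d_1\cdot104\,t\lambda\le312\,\frac\epsilon t\,\nu^2
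 \le(0.018\,\nu)^2 .
\]
The second part of \eqref{eq:typical} then gives
$\hsnorm{\Lambda G-\Lambda\widehat G}\le(0.018+820t)\nu\le0.03\,\nu$. Therefore
\[
 \langle u,\Lambda G\rangle\ge\hsnorm{\Lambda\widehat G}-0.03\,\nu
 \ge\hsnorm{\Lambda G}-0.06\,\nu .
\]
In all cases $\langle u,\Lambda G\rangle\ge-\hsnorm{\Lambda G}$. For each fixed
$G\in\calG$ the protocol succeeds with probability at least $2/3$, so
$\E[\langle u,\Lambda G\rangle\mid G]\ge\frac13\hsnorm{\Lambda G}-0.06\,\nu$ on
$\calG$. Averaging over $G$, and using Cauchy--Schwarz outside $\calG$,
\begin{align*}
 \E\langle u,\Lambda G\rangle
 &\ge\tfrac13\E\hsnorm{\Lambda G}
  -\tfrac43\E\bigl[\hsnorm{\Lambda G}\mathbf 1_{G\notin\calG}\bigr]-0.06\,\nu\\
 &\ge\Bigl(\tfrac13\sqrt{2/\pi}-\tfrac43\cdot10^{-3}-0.06\Bigr)\nu
 \ \ge\ \tfrac15\,t\sqrt{\lambda d_1}.
\end{align*}

\textbf{Correlation available from the transcript.}
Let $\Lambda^*$ be the adjoint of $\Lambda$. The Hermitian matrix $\Lambda^*u$ is
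a function of the transcript, and $\hsnorm{\Lambda^*u}\le2\tau\sqrt{2\lambda}$.
Lemma~\ref{lem:stein} gives
\[
 \E\langle u,\Lambda G\rangle=\E\langle\Lambda^*u,G\rangle
 \le2\tau\sqrt{2\lambda}\cdot2\tau\sqrt{nd_2}
 =\frac{4t^2}r\sqrt{\frac{2\lambda n}{d_2}} .
\]
Together the two bounds give $n\ge Dr^2/(800t^2)$, and $t=10^6\epsilon$.
\end{proof}

\subsection{Technical lemmas}

\subsubsection{Geometry of the rotated family}

The first lemma is the construction of \cite[Lemma 4.2]{CO26a}, with its two
cases written as one.

\begin{lemma}[Reference channel]\label{lem:base}
Some $U_0\in\Co^{D\times r}$ satisfies \eqref{eq:base}.
\end{lemma}
\begin{proof}
Number all indices from $0$. For $0\le k<\max(d_1,r)$, put
\[
 a_k=k\bmod d_1,\qquad j_k=k\bmod r,\qquad
 b_k=\lfloor k/\min(d_1,r)\rfloor,\qquad w_k=\#\{l:a_l=a_k\}.
\]
By \eqref{eq:feasible}, $b_k<d_2$. Let $U_0$ have columns $\kett{K_j}$, where
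$K_j=\sum_{k:\,j_k=j}w_k^{-1/2}\ket{b_k}\bra{a_k}$. The pair $(j_k,b_k)$
determines $k$, so $\sum_jK_j^\dagger K_j=\sum_kw_k^{-1}\ket{a_k}\bra{a_k}=I$.
The pair $(a_k,b_k)$ also determines $k$, so $U_0^\dagger U_0$ is diagonal with
entries $\sum_{k:\,j_k=j}w_k^{-1}$. If $\lambda\ge1$, each entry is
$\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$. Otherwise it is the reciprocal
of $\lfloor1/\lambda\rfloor$ or $\lceil1/\lambda\rceil$. In both cases it lies in
$[\lambda/2,2\lambda]$.
\end{proof}

\begin{lemma}[Size of the linear term]\label{lem:linear}
The three estimates in \eqref{eq:linear} hold.
\end{lemma}
\begin{proof}
The first follows from $\hsnorm{J_G}\le\hsnorm G$ and
$\opnorm{U_0}\le\sqrt{2\lambda}$.

For the second, put $N=J_GU_0^\dagger$, so that
$\hsnorm{\Lambda G}^2=2\tau^2(\hsnorm N^2-\Re\tr N^2)$. The identity
\begin{equation}\label{eq:cov}
 \E[\tr(GP)\tr(GQ)]=\tr(PQ)
\end{equation}
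holds for Hermitian $P,Q$ by the definition of $G$, and for all $P,Q$ by
bilinearity. Since $V_0$ is an isometry, it shows that the entries of $GV_0$ are
orthonormal in $L^2$. Hence $\E J_G^\dagger J_G=DI$, and
$\E\hsnorm N^2=D\hsnorm{U_0}^2=Dd_1$.

Write $V_0=\sum_j\ket j\otimes K_j$. The $(j,k)$ entry of $U_0^\dagger J_G$ is
$\tr(GP_{jk})$, where $P_{jk}=V_0(\bra k\otimes K_j^\dagger)$. Also
$(\bra k\otimes K_j^\dagger)V_0=K_j^\dagger K_k$. So \eqref{eq:cov} gives
\[
 \E\tr N^2=\E\tr\bigl((U_0^\dagger J_G)^2\bigr)=\sum_{j,k}\tr(P_{jk}P_{kj})
 =\sum_{j,k}\hsnorm{K_j^\dagger K_k}^2
 \le\Bigl(\sum_j\hsnorm{K_j}^2\Bigr)^2=d_1^2 .
\]
As $d_2\ge2$, we get $\nu^2\ge2\tau^2(Dd_1-d_1^2)\ge\tau^2Dd_1=t^2\lambda d_1$.

For the third, diagonalize $\Lambda^*\Lambda$ to write
$\hsnorm{\Lambda G}^2=\nu^2\sum_k\beta_k\xi_k^2$, where the $\xi_k$ are standard
normal, $\beta_k\ge0$ and $\sum_k\beta_k=1$. Concavity of the square root gives
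$\hsnorm{\Lambda G}\ge\nu\sum_k\beta_k|\xi_k|$, and $\E|\xi_k|=\sqrt{2/\pi}$.
\end{proof}

\begin{fact}[Gaussian concentration {\cite[Theorem 5.6]{BLM13}}]\label{fact:gauss}
If $\phi$ is a real $\tau$-Lipschitz function of a standard Gaussian vector, then
$\Pr\{\phi-\E\phi>v\}\le e^{-v^2/(2\tau^2)}$ for all $v>0$.
\end{fact}

\begin{lemma}[Typical rotations]\label{lem:typical}
Let $\eta=13t$ and
\[
 \calG=\bigl\{G:\ \opnorm{\tau G}\le\eta,\ \
 \opnorm{U_G-U_0}\le\eta\sqrt\lambda\bigr\}.
\]
Then $\Pr\{G\notin\calG\}\le10^{-6}$. For $G\in\calG$, the operator $C_G$ has
rank $r$, its non-zero eigenvalues lie in $[\lambda/4,4\lambda]$, and
\eqref{eq:typical} holds.
\end{lemma}
\begin{proof}
Let $F(G)$ be a matrix with at most $k$ rows and at most $k$ columns that is
$\tau$-Lipschitz in $G$ for the Hilbert--Schmidt norm. Lemma~\ref{lem:net} and
Fact~\ref{fact:gauss} give
\[
 \Pr\{\opnorm{F-\E F}>12\tau\sqrt k\}\le e^{10k-18k}=e^{-8k}.
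\]
Apply this to $\tau G$ with $k=m\ge2$ and, using \eqref{eq:lip}, to $U_G$ with
$k=D\ge2$. Except with probability $2e^{-16}<10^{-6}$, we have
$\opnorm{\tau G}\le12t$ and $\opnorm{U_G-\E U_G}\le12t\sqrt\lambda$.

The law of $G$ is invariant under negation and unitary conjugation. So
$\E e^{i\tau G}=\alpha I$, where $\alpha=\frac1m\E\tr\cos(\tau G)$. Since
$\E\tr G^2=m^2$, we have $1-t^2/2\le\alpha\le1$. Thus
$\opnorm{\E U_G-U_0}=(1-\alpha)\opnorm{U_0}\le t\sqrt\lambda$, which proves the
probability bound.

Fix $G\in\calG$ and put $R=U_G-U_0$. By \eqref{eq:base} and $\eta\le1/5$, all $r$
singular values of $U_G$ lie in $[\sqrt\lambda/2,2\sqrt\lambda]$. This gives the
claim on the spectrum, and also
$\opnorm{C_G-C_0}\le(\opnorm{U_G}+\opnorm{U_0})\opnorm R\le4\eta\lambda$.

Finally put $R'=R-i\tau J_G$. The bounds $|e^{ix}-1|\le|x|$ and
$|e^{ix}-1-ix|\le x^2/2$, with $\hsnorm{V_0}=\sqrt{d_1}$, give
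$\hsnorm R\le\eta\sqrt{d_1}$ and $\hsnorm{R'}\le\frac12\eta^2\sqrt{d_1}$. Hence
\[
 \hsnorm{C_G-C_0-\Lambda G}
 =\hsnorm{R'U_0^\dagger+U_0R'^\dagger+RR^\dagger}
 \le(\sqrt2+1)\,\eta^2\sqrt{\lambda d_1}
 \le410\,t^2\sqrt{\lambda d_1}.\qedhere
\]
\end{proof}

\subsubsection{Correlation with an adaptive transcript}

\begin{lemma}\label{lem:stein}
Let $Z$ be the transcript of an $n$-query adaptive incoherent protocol run on
$\calE_G$. If $h(Z)$ is a Hermitian matrix with $\hsnorm{h(Z)}\le1$, then
$\E\langle h(Z),G\rangle\le2\tau\sqrt{nd_2}$.
\end{lemma}
\begin{proof}
All gradients are in $G$. By \eqref{eq:likelihood}, the transcript has
$\mu$-density $q_G(z)=\prod_jp_j$, where $p_j=\hsnorm{T_j^{1/2}U_G}^2\le D$ is
smooth in $G$. Since $\opnorm{T_j}\le d_2$, \eqref{eq:lip} shows that
$\sqrt{p_j}$ is $\tau\sqrt{d_2}$-Lipschitz. Hence
\begin{equation}\label{eq:grad}
 \hsnorm{\nabla p_j}^2\le4\tau^2d_2\,p_j .
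\end{equation}
This holds also where $p_j=0$, because such a point is a minimum.

Define the score $S_j=\nabla p_j/p_j$, with $S_j=0$ where $p_j=0$. Condition on
$G$ and on the transcript before round $j$, and let $\mu_j$ be the conditional
law of the $j$th outcome under $\mu$. The conditional mean of $S_j$ is
$\int\nabla p_j\,d\mu_j=\nabla\int p_j\,d\mu_j=0$. By \eqref{eq:grad}, the
conditional mean of $\hsnorm{S_j}^2$ is at most $4\tau^2d_2$. So the $S_j$ are
martingale differences, and $\E\hsnorm{\sum_jS_j}^2\le4n\tau^2d_2$.

Both $q_G(z)$ and $\nabla q_G(z)=q_G(z)\sum_jS_j$ are bounded uniformly in $G$
and $z$. For each $z$, Gaussian integration by parts gives
$\E_G[G\,q_G(z)]=\E_G[\nabla q_G(z)]$. Pairing with $h(z)$ and integrating
against $\mu$,
\[
 \E\langle h(Z),G\rangle=\E\Bigl\langle h(Z),\sum_jS_j\Bigr\rangle
 \le\Bigl(\E\Bigl\|\sum_jS_j\Bigr\|_2^2\Bigr)^{1/2}\le2\tau\sqrt{nd_2}.\qedhere
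\]
\end{proof}

\section*{Statement on the use of AI}
The proofs and the text of this paper were produced by an AI system that was
given \cite{CO26a}. They have not been independently refereed or formally
verified.

\begin{thebibliography}{CGOYZ26}
\small

\bibitem[AD69]{AD69}
W.~N. Anderson and R.~J. Duffin.
Series and parallel addition of matrices.
\emph{J. Math. Anal. Appl.} 26:576--594, 1969.

\bibitem[AK16]{AK16}
S.~Arora and S.~Kale.
A combinatorial, primal-dual approach to semidefinite programs.
\emph{J. ACM} 63(2), 2016.

\bibitem[And79]{And79}
T.~Ando.
Concavity of certain maps on positive definite matrices and applications to
Hadamard products.
\emph{Linear Algebra Appl.} 26:203--241, 1979.

\bibitem[BGM26]{BGM26}
C.~Bravo-Prieto, W.~Gong and A.~A. Mele.
Quantum memory advantage for quantum process tomography.
arXiv:2607.13476, 2026.

\bibitem[Bha97]{Bha97}
R.~Bhatia.
\emph{Matrix Analysis}. Springer, 1997.

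\bibitem[BHO20]{BHO20}
L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur.
Lower bounds for learning distributions under communication constraints via
Fisher information.
\emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[CGOYZ26]{CGOYZ26}
K.~Chen, F.~Girardi, A.~Oufkir, N.~Yu and Z.~Zhang.
Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase
transition.
arXiv:2604.17369, 2026.

\bibitem[CHLLS23]{CHLLS23}
S.~Chen, B.~Huang, J.~Li, A.~Liu and M.~Sellke.
When does adaptivity help for quantum state learning?
In \emph{FOCS}, 2023.

\bibitem[CN97]{CN97}
I.~L. Chuang and M.~A. Nielsen.
Prescription for experimental determination of the dynamics of a quantum black
box.
\emph{J. Mod. Opt.} 44:2455--2467, 1997.

\bibitem[CO26a]{CO26a}
K.~Chen and A.~Oufkir.
Near-optimal incoherent tomography of low-rank quantum channels.
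arXiv:2609.23752, 2026.

\bibitem[CO26b]{CO26b}
K.~Chen and A.~Oufkir.
Quantum channel tomography: optimal bounds in the near-boundary regime.
arXiv:2611.03639, 2026.

\bibitem[CWZ23]{CWZ23}
T.~T. Cai, Y.~Wang and L.~Zhang.
Score attack: a lower bound technique for optimal differentially private
learning.
arXiv:2303.07152, 2023.

\bibitem[GKKT20]{GKKT20}
M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng and J.~A. Tropp.
Fast state tomography with optimal error bounds.
\emph{J. Phys. A} 53:204001, 2020.

\bibitem[GL95]{GL95}
R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli} 1:59--79, 1995.

\bibitem[HLY26]{HLY26}
E.~He, Z.~Li and Y.~Yang.
Query-optimal unitary channel tomography in diamond distance with parallel
access.
arXiv:2609.38145, 2026.

\bibitem[KLMR26]{KLMR26}
U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky.
Tight lower bounds for state tomography with limited entanglement.
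arXiv:2609.05718, 2026.

\bibitem[MB25]{MB25}
A.~A. Mele and L.~Bittel.
Optimal learning of quantum channels in diamond distance.
Preprint, 2025.

\bibitem[NZ26]{NZ26}
A.~Nayak and X.~Zhou.
Optimal low-rank quantum state tomography with bounded-sample joint
measurements.
arXiv:2609.10514, 2026.

\bibitem[Ouf23]{Ouf23}
A.~Oufkir.
Sample-optimal quantum process tomography with non-adaptive incoherent
measurements.
In \emph{ISIT}, 2023.

\bibitem[PCZ97]{PCZ97}
J.~F. Poyatos, J.~I. Cirac and P.~Zoller.
Complete characterization of a quantum process: the two-bit quantum gate.
\emph{Phys. Rev. Lett.} 78:390--393, 1997.

\bibitem[SKKG22]{SKKG22}
T.~Surawy-Stepney, J.~Kahn, R.~Kueng and M.~Gu\c{t}\u{a}.
Projected least-squares quantum process tomography.
\emph{Quantum} 6:844, 2022.

\bibitem[TRW05]{TRW05}
K.~Tsuda, G.~R\"atsch and M.~K. Warmuth.
Matrix exponentiated gradient updates for on-line learning and Bregman
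projection.
\emph{J. Mach. Learn. Res.} 6:995--1018, 2005.

\bibitem[Uni26]{Uni26}
\emph{Quantum memory advantage for nonadaptive unitary tomography}.
arXiv:2612.11096, 2026.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wat18]{Wat18}
J.~Watrous.
\emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
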